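# The Height of the Double Descent Peak in Finite-Width Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Lucchi, Hofmann and Schölkopf (2022) gave a lower bound on the population risk of a finite-width network that diverges at the interpolation threshold. Their bound treats one output, discards a remainder, and assumes properties of the Hessian and Jacobian after training. We prove a lower bound with none of these restrictions, for Gaussian inputs and Gaussian label noise of variance $\sigma^2$. The network has any fixed depth and widths, $K$ outputs, and all layers trained. If the ratio of parameters to scalar labels tends to $\gamma$ and $\sigma$ is below a constant, every interpolating network has excess risk at least of order
$$\frac{\sigma^2}{|\gamma-1|+\sigma^{2/3}}.$$
The target is arbitrary, provided that a narrower first layer cannot approximate it. The bound follows from a trade-off between training loss and population risk that has the exact constants of the linear theory. We also construct ReLU networks that attain it up to a constant factor. Thus the peak that interpolation forces has height of order $\sigma^{4/3}$, and no bound valid for all interpolating networks can diverge.

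## 1 Introduction

The test loss of a model fitted to noisy labels often peaks when the model is just large enough to interpolate them (Belkin et al., 2019). For linear models the peak is unavoidable: an interpolator with $p\ge n$ features has expected excess risk at least $\sigma^2n/(p-n+1)$ (Holzmüller, 2021). The proof needs features that are fixed before the labels are seen.

Singh et al. (2022) sought a counterpart for trained networks. Their main theorem (Theorem 4) bounds the population risk from below by a multiple of the inverse of the smallest non-zero Hessian eigenvalue. Their Theorem 5 deduces divergence at the threshold from three further assumptions: the functional Hessian vanishes at the optimum, training changes the smallest eigenvalue of the Jacobian covariance by a bounded factor, and the initial Jacobian is sub-Gaussian. They verify these assumptions rigorously only when the hidden layer is frozen. Both results also drop the remainder of an influence-function expansion. That remainder contains two inverse Hessians, so it is uncontrolled at the threshold.

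There is a real obstacle here. A network with trained hidden layers can choose among exponentially many activation patterns, and some of them may fit the noise cheaply. We quantify how much this choice is worth. It acts like an increase of at most order $\sigma^{2/3}$ in the ratio of parameters to labels, and this order is attained.

**Contributions**

- Section 3.1: We prove a lower bound on the population risk that holds simultaneously for all networks of a given architecture. It therefore covers every training algorithm. For ReLU networks the weights may be arbitrarily large.
- Section 3.2: We deduce a peak at $p=Kn$. Away from the peak, the bound converges for small noise to the exact linear double descent curve.
- Section 4: We construct interpolating ReLU networks that match the bound in its dependence on the parameter ratio, the noise level and the number of kinks.

## 2 Setup and background

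The training set $S$ consists of $n$ independent copies of
$$x\sim\mathcal N(0,I_d),\qquad y=f^*(x)+\zeta\in\mathbb R^K,\qquad \zeta\sim\mathcal N(0,\sigma^2I_K/K).$$
Here $\zeta$ is independent of $x$, $\sigma>0$, and $f^*$ is square integrable. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm over $x$. The training loss, population risk and excess risk are
$$\mathcal L_S(f)=\frac1n\sum_{i=1}^n|y_i-f(x_i)|^2,\qquad \mathcal L(f)=\sigma^2+R(f),\qquad R(f)=\|f-f^*\|^2 .$$

### 2.1 Networks

A network with $m$ units in its first layer has the form $f(x)=g(Wx)$, where $W\in\mathbb R^{m\times d}$ has orthonormal rows. The link $g$ contains everything else.

**Definition.** For $N\ge1$ and $\Lambda\ge0$, the class $\mathcal F(N,\Lambda)$ consists of all such $f$ with $g$ measurable for which some closed set $\Gamma\subset\mathbb R^m$ satisfies:

1. $\mathbb P(\operatorname{dist}(Z,\Gamma)\le r)\le Nr$ for all $r>0$, where $Z\sim\mathcal N(0,I_m)$;
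2. outside $\Gamma$, the link is $C^2$ and $|\nabla^2g[v,v]|\le\Lambda|v|^2$ for all $v$.

The link and its kink set $\Gamma$ vary over the class. The slopes of $g$ are unrestricted.

A ReLU or leaky ReLU network of any depth with $H$ hidden units lies in $\mathcal F(2^H,0)$ for all values of its weights and biases. To see this, order the units by layer. The pre-activation of unit $j$ has at most $2^{j-1}$ affine forms, so $g$ is locally affine outside fewer than $2^H$ hyperplanes. Each hyperplane contributes at most $r$ to the probability in the definition. With one hidden layer, $N=m$ suffices.

If the activations are $C^2$ with bounded first and second derivatives, and the weight matrices have bounded operator norm, the chain rule puts the network in $\mathcal F(1,\Lambda)$ with $\Lambda$ independent of $d$.

### 2.2 The interpolation threshold

We fix $m,K,N,\Lambda,\sigma$, put $p=md$, and let $n,d\to\infty$ with
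$$\frac{p}{Kn}\to\gamma\in(0,\infty).$$
A network of fixed depth and widths has $p+O(1)$ parameters. The target may change with $n$. An event has *overwhelming probability* if it fails with probability at most $e^{-c_1n}$ for some $c_1>0$ and all large $n$.

For $\gamma<1$ such a network almost surely cannot interpolate when $n$ is large, because its output vectors form a null set in $\mathbb R^{Kn}$. The following peeling construction, in the spirit of Baum (1988), gives the converse when $K$ divides $m$. All proofs are in Appendix A.

**Proposition 1.** *A ReLU network with at least two hidden layers of width $m$ can interpolate arbitrary labels in $\mathbb R^K$ at any $n\le d\lfloor m/K\rfloor$ points in general position.*

## 3 Lower bound on the population risk

### 3.1 Lower bound

Our one assumption on the target is that every first-layer unit is needed.

**Assumption 1.** There is $\kappa>0$, independent of $n$, such that $\|f^*-\tilde f\|\ge\kappa$ whenever $\tilde f$ is a function of $m-1$ linear forms of $x$.

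Define the effective noise level
$$\nu=\sigma\Big(\frac N\kappa+\frac{\Lambda}{\kappa^2}\Big).$$

> **Theorem 2.** *There is $C_0=C_0(m,K)$ with the following property. Suppose Assumption 1 holds. Fix $\varepsilon\in(0,1)$, put $\tau=C_0\varepsilon^{-4}\nu^{2/3}$, and fix $t<1$ with $\min\{t,\gamma-1+t\}\ge\tau$. With overwhelming probability, every $f\in\mathcal F(N,\Lambda)$ satisfies*
> $$\mathcal L(f)\ \ge\ \sigma^2+\frac{1-t}{\gamma-1+t}\left((1-\varepsilon)\sigma^2-\frac{\mathcal L_S(f)}{t}\right).\tag{1}$$

**Remark.** The constants in (1) are those of Gaussian linear regression. For example, set $\gamma=1$, $\varepsilon=0$ and $\mathcal L_S=\ell\sigma^2$ with $0<\ell<1$. Maximizing over $t$ gives the excess risk $\sigma^2(1-\ell)^2/(4\ell)$, which is the exact linear formula of Ghosh and Belkin (2022). Nonlinearity enters through the restriction on $t$.

**Note on the assumption.** Assumption 1 concerns the data and says nothing about training. It holds for every teacher $f^*(x)=g^*(W^*x)$, where $W^*$ has $m$ orthonormal rows and the fixed link $g^*$ is not constant along any direction. Indeed, any $m-1$ linear forms are orthogonal to some unit vector $v$ in the row space of $W^*$. The mean conditional variance of $f^*$ along $v$ is positive and continuous in $v$, so its minimum is positive. The assumption also allows targets outside the network class.

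**The role of the Hessian.** All networks of small risk have nearly the same first-layer subspace. We linearize them around it, using finitely many possible slope profiles. Each profile gives an outer-product Hessian, and near $\gamma=1$ it has many small eigenvalues. Fitting the noise in the corresponding directions is expensive.

The network can escape its linearization by moving samples across kinks. The main step shows that a good fit on the other samples confines the weights to a thin ellipsoid. This limits how far the escaping samples can move, and leaves too few choices of them to cancel the noise.

### 3.2 Double descent behaviour

Call $f\in\mathcal F(N,\Lambda)$ *well fitted* if
$$\mathcal L_S(f)\le\sigma^2\big((1-\gamma)_++\nu^{2/3}\big).$$
The first term is the limiting training loss of well-specified least squares with $p$ parameters. Every interpolating network is well fitted.

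> **Corollary 3.** *Under Assumption 1, the following hold with overwhelming probability for all well fitted $f$.*
>
> *(a) There are $c_0,\nu_0>0$, depending only on $m,K$, such that if $\gamma\ge1/2$ and $\nu\le\nu_0$, then*
> $$R(f)\ge\frac{c_0\,\sigma^2}{|\gamma-1|+\nu^{2/3}}.$$
>
> *(b) If $\gamma\ne1$, $\varepsilon>0$ and $\nu\le\nu_1(m,K,\gamma,\varepsilon)$ for a suitable $\nu_1>0$, then*
> $$R(f)\ge(1-\varepsilon)\,\sigma^2\,\frac{\min\{\gamma,1\}}{|\gamma-1|}.$$

**Takeaways.** (a) The bound peaks at $p=Kn$. Singh et al. support this location for $K>1$ by experiments and a rank heuristic. (b) At the threshold, the noise variance is amplified by a factor of at least $c_0\nu^{-2/3}$. The noise level does not have to shrink with $n$. (c) For the architectures of Proposition 1, with $K\mid m$ and $Kn\le p$, every global minimizer of the training loss interpolates and is covered.

## 4 The case of a single first-layer unit

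Unlike the bound of Singh et al., Corollary 3 is finite at $\gamma=1$. The next result shows that this is necessary.

> **Theorem 4.** *Let $m=K=1$ and let $f^*(x)$ be the first coordinate of $x$. Let $N=4b+1$ for an integer $b\ge1$, and let $0<\sigma\le1/(3b)$. Suppose $n<d$ and $d/n\to\gamma\ge1$. With probability tending to one, some ReLU network $f\in\mathcal F(N,0)$ with hidden widths $1$ and $N$ satisfies*
> $$\mathcal L_S(f)=0,\qquad R(f)\le\frac{C\sigma^2}{\gamma-1+(N\sigma)^{2/3}},$$
> *where $C$ is an absolute constant.*

Here $\kappa=1$ and $\nu=N\sigma$. When $N\sigma$ is below an absolute constant, Corollary 3 and Theorem 4 therefore give
$$\inf\{R(f):f\in\mathcal F(N,0),\ \mathcal L_S(f)=0\}\ \asymp\ \frac{\sigma^2}{\gamma-1+(N\sigma)^{2/3}}.$$
This determines the whole second descent up to absolute constants. The peak has height of order $\sigma^{4/3}N^{-2/3}$.

The construction puts $b$ small folds in the link. A fraction of order $(b\sigma)^{2/3}$ of the labels then have several preimages. We choose among them to cancel the noise along the smallest singular directions of the data matrix.

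## 5 Discussion

**Summary.** Fully trained finite-width networks obey the linear trade-off between fit and risk down to a resolution of order $\nu^{2/3}$. Below that resolution they can outperform linear models, and their best interpolators can have a finite peak.

**Related theoretical work.** Exact curves are known for linear and random-feature regression (Hastie et al., 2022; Mei and Montanari, 2022). The closest lower bounds are those of Mourtada (2022), Holzmüller (2021), and Ghosh and Belkin (2022). They allow far more general inputs than we do, but require predictors that are linear in the trained parameters. We take the combination of leave-one-out and Jensen's inequality from the first two, and the reduction to ridge regression on whitened features from the third.

For quadratic networks, Erba et al. (2025) obtain exact asymptotics through a convex reformulation and find a finite cusp at interpolation. Martin, Biroli and Bach (2026) study gradient flow for such networks.

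In our fixed-width regime, Montanari and Zhou (2022, 2026) study interpolation capacity and the errors attainable by iterative algorithms. Asgari, Montanari and Saeed (2025) and Montanari and Saeed (2026) analyze local minima by the Kac–Rice formula, with sharp results under a trivialization condition. Zhou et al. (2023) prove uniform upper bounds on the risk of single-index networks. The splitting of the input into a low-dimensional part and an independent remainder is standard in this literature. We are not aware of an earlier proof of (1) for trained nonlinear networks, or of the exponent $4/3$.

**Limitations and directions for future work.** We assume Gaussian inputs and noise, and Assumption 1, none of which Singh et al. require. Their hypotheses and ours are therefore not nested. We treat only squared loss and fixed widths. The matching upper bound is proved for $m=K=1$ and $\gamma\ge1$, and we do not claim that gradient descent attains it. For smooth activations the true peak may be higher than our bound.

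## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.
- E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.
- J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
- M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 2019.
- V. Erba, E. Troiani, L. Zdeborová, F. Krzakala. The nuclear route: Sharp asymptotics of ERM in overparameterized quadratic networks. arXiv:2505.17958, 2025.
- N. Ghosh, M. Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. arXiv:2207.11621, 2022.
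- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
- D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- S. Martin, G. Biroli, F. Bach. High-dimensional analysis of gradient flow for extensive-width quadratic neural networks. arXiv:2601.10483, 2026.
- S. Mei, A. Montanari. The generalization error of random features regression: Precise asymptotics and the double descent curve. *CPAM*, 2022.
- A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
- A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.
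- A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573, 2026.
- J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 2022.
- M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *CPAM*, 2009.
- S. P. Singh, A. Lucchi, T. Hofmann, B. Schölkopf. Phenomenology of double descent in finite-width neural networks. *ICLR*, 2022.
- L. Zhou, Z. Dai, F. Koehler, N. Srebro. Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188, 2023.

## A Omitted Proofs

We use three standard facts. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

**(G1)** (Gordon, 1985, with Gaussian concentration.) Let $Y$ be Gaussian with $k$ rows and let $T$ be fixed. With probability at least $1-e^{-r}$,
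$$\|YT\|_{\rm op}\le\|T\|_F+\|T\|_{\rm op}(\sqrt k+\sqrt{2r}).$$
If $Y$ has $l\le k$ columns, then $s_{\min}(Y)\ge\sqrt k-\sqrt l-\sqrt{2r}$ with probability at least $1-e^{-r}$.

**(G2)** (Anderson, 1955; Laurent and Massart, 2000.) Let $0\preceq T\preceq I$ and let $v$ be Gaussian with identity covariance and any mean. Then $v^\top Tv\ge\operatorname{tr}T-2\sqrt{r\operatorname{tr}T}$ with probability at least $1-e^{-r}$.

**(G3)** (Rudelson and Vershynin, 2009.) For a $k\times l$ Gaussian matrix with $l\le k$, and absolute constants $c,C>0$,
$$\mathbb P\big(s_{\min}\le\delta(\sqrt k-\sqrt{l-1})\big)\le(C\delta)^{k-l+1}+e^{-ck}.$$

### A.1 Proof of Proposition 1

Repeatedly remove the $d$ vertices of a facet of the convex hull of the remaining points. When at most $d$ points remain, remove them all. This gives at most $\lfloor m/K\rfloor$ groups $F_j$, and affine functions $a_j$ that vanish on $F_j$ and are negative on all later groups.

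Shift the labels so that every coordinate is at least $1$. The output bias will undo the shift. Let $l_{jk}$ be an affine function equal to the $k$-th label coordinate on $F_j$. For large $T$, the unit $v_{jk}=(Ta_j+l_{jk})_+$ equals that coordinate on $F_j$ and vanishes on later groups. For large $T'$, the output
$$\sum_j\Big(v_{jk}-T'\sum_{j'<j}v_{j'k}\Big)_+$$
equals $v_{jk}$ on each $F_j$. Further layers can copy these non-negative units. ∎

### A.2 Proof of Theorem 2

Put $\eta=\varepsilon^2/\sqrt{C_0}$, so that $\tau=\nu^{2/3}/\eta^2$. Constants $C$, and those hidden in $\lesssim$, depend only on $m,K$. We choose $C_0$ last, so $\eta$ is as small as needed. The notation $O(1)$ means bounded as $n\to\infty$. Define
$$\lambda=\frac{t(\gamma-1+t)}{1-t},\qquad q=\frac{\sigma^2t}{\lambda},\qquad h=\frac{\sqrt q}{\kappa},\qquad a=\frac{\sigma}{\kappa\sqrt\tau}.$$
The hypotheses give $\tau\le t<1$ and
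$$q(\gamma-1+t)\le\sigma^2,\qquad q\le\frac{\sigma^2}{\tau}=\kappa^2a^2,\qquad h\le a,\qquad \Big(N+\frac\Lambda\kappa\Big)a=\eta^3\tau.\tag{2}$$
A network violates (1) exactly when
$$\mathcal L_S(f)+\lambda R(f)<(1-\varepsilon)\sigma^2t.\tag{3}$$
This forces $R(f)\le q$. If the class has no member with $R\le q$, we are done. Otherwise fix a deterministic such member $f_0$. Rotate coordinates so that $x=(z,\xi)\in\mathbb R^m\times\mathbb R^{d-m}$ and $f_0$ depends only on $z$.

Choose finitely many disjoint cubes in $\mathbb R^m$, of diameter $h$, that cover all but $\eta^2\tau$ of the Gaussian mass. They do not depend on $n$. Let $w_{\max}=\lceil\log(1/(\eta^2\tau))\rceil$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{d-m}$ onto the orthogonal complement of the vectors $\mathbb E[f_k^*(x)\,\xi\,\mathbf 1\{z\in c\}]$, over $k\le K$ and all cubes $c$. Its corank is $O(1)$.

#### A.2.1 Local linear form

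**Lemma 5.** *Let $f(x)=g(Az+U\xi)$ belong to $\mathcal F(N,\Lambda)$, where $W=(A\ \,U)$, and suppose $R(f)\le q$. There are a matrix $u\in\mathbb R^{m\times(d-m)}$ and functions*
$$w(z)\in\{0,\dots,w_{\max}\},\qquad G(z)\in\mathbb R^{K\times m},\qquad \alpha(z)\in\mathbb R^K$$
*that vanish outside the cubes, with $w,G$ constant and $\alpha$ affine on each cube, such that:*

*(a) $\mathbb Ee^{-w(z)}\lesssim\eta^2\tau$ and $\mathbb E\,G(z)^\top G(z)\preceq I$;*

*(b) if $\eta^2|U\xi|^2<a^2w(z)$, then $|f(x)-\alpha(z)-G(z)u\xi|\le\Lambda(h^2+|U\xi|^2)$;*

*(c) $\eta\kappa^2|U\xi|^2\le|u\xi|^2$ for all $\xi$, and*
$$\|u\|_F^2\le C_1q,\qquad \|u\Pi\|_F^2\le R(f)+C\eta q,$$
*where $C_1=C_1(m,K)\ge4$.*

*Proof.* **Alignment.** For this paragraph, rotate $z$ and the rows of $W$ so that $A=\operatorname{diag}(b_1,\dots,b_m)$ with $0\le b_1\le\dots\le b_m\le1$. Since $AA^\top+UU^\top=I$, we have $1-b_1^2=\|U\|_{\rm op}^2$.

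Let $\hat f_k$ be the coefficients of $f_0$ in the orthonormal Hermite basis $H_k(z)$. We have $\mathbb E[H_k(z)\mid Wx]=\prod_jb_j^{k_j}H_k(Wx)$. Hence
$$4q\ge\|f_0-f\|^2\ge\sum_k|\hat f_k|^2\Big(1-\prod_jb_j^{2k_j}\Big)\ge\|U\|_{\rm op}^2\sum_{k_1\ge1}|\hat f_k|^2.$$
The last sum is the squared distance from $f_0$ to the functions of $z_2,\dots,z_m$. By Assumption 1 it is at least $(\kappa-\sqrt q)^2\ge\kappa^2/4$. Thus $\|U\|_{\rm op}\le4h\le4\eta^3$.

**Distance to the kinks.** Let $\rho(z)=\operatorname{dist}(Az,\Gamma)$, which is $1$-Lipschitz. (If $\Gamma$ is empty, put $\rho=\infty$.) The density of $Az$ is at most $|\det A|^{-1}\le2$ times the standard Gaussian density. Therefore $\mathbb P(\rho(z)\le r)\le2Nr$.

On a cube $c$, put $\rho_c=\inf_c\rho$ and $w=\min\{\lfloor\eta^2\rho_c^2/a^2\rfloor,w_{\max}\}$. Since $\rho_c\ge\rho(z)-a$ on $c$, integration by parts and (2) give
$$\mathbb Ee^{-w(z)}\le2\eta^2\tau+2eN\int_0^\infty e^{-\eta^2(r-a)_+^2/a^2}\,dr\lesssim\eta^2\tau .$$

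**Linearization.** On a cube with $w\ge1$ and centre $z_c$, put
$$B(z)=\nabla g(Az_c),\qquad \alpha(z)=g(Az_c)+B(z)A(z-z_c).$$
Set both to zero elsewhere. Define
$$\Sigma=\mathbb EB^\top B+\eta\kappa^2I,\qquad G=B\Sigma^{-1/2},\qquad u=\Sigma^{1/2}U.$$
This gives the rest of (a) and the first claim of (c).

The hypothesis of (b) implies $w(z)\ge1$ and $|U\xi|<\rho_c$. The open $\rho_c$-neighbourhood of $Ac$ is convex and avoids $\Gamma$. Taylor's theorem on it proves (b).

**Norm bounds.** Let $f_1=\alpha+BU\xi$, $\chi=\mathbf 1\{w(z)\ge1\}$ and $\Omega=\{|U\xi|<a/\eta\}$. Markov's inequality for the fourth moment gives $\mathbb P(\Omega^c)\lesssim\eta^4$.

If $\psi$ is affine in $\xi$ for each $z$, then $\mathbb E[|\psi|^4\mid z]\le3\,\mathbb E[|\psi|^2\mid z]^2$. Since $\Omega$ is independent of $z$, conditional Cauchy–Schwarz gives
$$\|\psi\mathbf 1_{\Omega^c}\|\lesssim\eta\|\psi\|.\tag{4}$$
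By (b) and (2),
$$\|(f-f_1)\chi\mathbf 1_\Omega\|\lesssim\Lambda h^2\le\eta\sqrt q.\tag{5}$$
Apply (4) to $\psi=(f_1-f_0)\chi$. Together with (5) and $\|f-f_0\|\le2\sqrt q$, it yields $\|\psi\|\lesssim\sqrt q$. Hence $\|BU\xi\|\le\|\psi\|\lesssim\sqrt q$, and
$$\|u\|_F^2=\|BU\xi\|^2+\eta\kappa^2\|U\|_F^2\lesssim q .$$
We also obtain $\|(f_1-f^*)\chi\|\lesssim\sqrt q$.

Now let $\varphi=BU\Pi\xi$. The definition of $\Pi$ gives $\langle f^*,\varphi\rangle=0$, while $\langle f_1,\varphi\rangle=\|\varphi\|^2$. Splitting over $\Omega$ and $\Omega^c$, and using (5) and then (4) for $\varphi$, we get
$$\|\varphi\|^2=\langle(f_1-f^*)\chi,\varphi\rangle\le\big(\sqrt{R(f)}+C\eta\sqrt q\big)\|\varphi\|.$$
Therefore $\|u\Pi\|_F^2=\|\varphi\|^2+\eta\kappa^2\|U\Pi\|_F^2\le R(f)+C\eta q$. ∎

#### A.2.2 Reduction to finitely many linear models

With overwhelming probability, the matrix with rows $\xi_i$ has operator norm at most $2\sqrt n+\sqrt d$. The functions $G$ allowed by Lemma 5(a) form a compact set of fixed finite dimension. Choose a finite net inside this set, independent of $n$, with the following property on that event. Whenever $\|u\|_F^2\le C_1q$, replacing $G$ by its nearest net point changes the vector $(G(z_i)u\xi_i)_{i\le n}$ by at most $\eta\sigma\sqrt{tn}$.

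A *template* is a pair $(w,G)$ satisfying Lemma 5(a), with $G$ in the net. There are $O(1)$ templates. It therefore suffices to prove Lemmas 6–8 for a fixed one.

With overwhelming probability, the empirical frequency of each cube, and of the complement of their union, is at most $1+\eta$ times its probability. Condition on such $z_1,\dots,z_n$. Writing $w_i=w(z_i)$ and $G_i=G(z_i)$, we have
$$\sum_ie^{-w_i}\lesssim\eta^2\tau n,\qquad \sum_iG_i^\top G_i\preceq(1+\eta)nI.\tag{6}$$

Let $p'=m(d-m)$ and define the $Kn\times p'$ matrix $J$ by $(Ju)_i=G_iu\xi_i$. Then $J^\top J/n$ is the outer-product Hessian of the linearized model. Put
$$M=n\lambda(J^\top J+n\lambda I)^{-1},\qquad D=\operatorname{tr}\big[n\lambda(JJ^\top+n\lambda I)^{-1}\big]=Kn-p'+\operatorname{tr}M.$$
The quantity $D$ is a smoothed count of the label directions that are expensive to fit.

We repeatedly use the following fact. Removing a positive semidefinite term of rank $k$ from $J^\top J$, while keeping it positive semidefinite, increases $M$ by a positive semidefinite matrix of rank at most $k$ and norm at most $1$.

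**Lemma 6.** *With overwhelming probability, $D\ge(1-3\eta)tKn$.*

*Proof.* Let $J_i$ be the $i$-th block of $K$ rows, and define $M_i$ like $M$ with that block removed. Put $V_i=\mathbb EJ_i^\top J_i=G_i^\top G_i\otimes I$.

By the Woodbury identity, the $i$-th diagonal block of $n\lambda(JJ^\top+n\lambda I)^{-1}$ is $(I+J_iM_iJ_i^\top/(n\lambda))^{-1}$. For $s=\mathbb ED/(Kn)$, Jensen's inequality gives
$$\frac1s-1\le\frac{1}{Kn^2\lambda}\sum_i\mathbb E\operatorname{tr}(V_iM_i).$$
By the rank fact and (6),
$$\sum_i\operatorname{tr}(V_iM_i)\le\sum_i\operatorname{tr}(V_iM)+K\sum_i\|V_i\|_{\rm op}\le(1+\eta)n\operatorname{tr}M+2Kmn.$$
If $s<t$, then $\mathbb E\operatorname{tr}M/(Kn)\le\gamma-1+t+o(1)$. For large $n$ this gives $1/s-1\le(1+2\eta)(1-t)/t$. In either case, $s\ge t/(1+2\eta)$.

Changing one $\xi_i$ changes $D$ by at most $K$. The bounded differences inequality finishes the proof. ∎

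We next assign a cost to discarding a set $I\subset[n]$ of samples:
$$\Phi(I)=\sum_{i=1}^ne^{-w_i}+\min_{I=I_1\cup I_2}\Big\{\sum_{i\in I_1}w_i+|I_2|\log\frac{e^2n}{|I_2|}\Big\}.$$
The last term is zero when $I_2$ is empty. The cost satisfies
$$|I|\le\Phi(I),\qquad \sum_Ie^{-\Phi(I)}\le2.\tag{7}$$
The first inequality uses $e^{-w_i}+w_i\ge1$. The second uses $\prod_i(1+e^{-w_i})\le\exp(\sum_ie^{-w_i})$ and $\binom nk\le(en/k)^k$.

Let $\mathcal A\subset\mathbb R^{Kn}$ be the space of vectors $(\alpha(z_i))_i$, where $\alpha$ is affine on each cube and zero elsewhere. Its dimension is $O(1)$. Stack the labels into $\mathbf y$, and for $\alpha\in\mathcal A$ put
$$r_I(u,\alpha)=n^{-1/2}\,|(\mathbf y-\alpha-Ju)_{I^c}| .$$

**Lemma 7 (discarded samples cannot move far).** *With overwhelming probability, for all $I,u,\alpha$ with $\|u\|_F^2\le C_1q$ and $r_I(u,\alpha)^2\le C_1\lambda q$,*
$$\sum_{i\in I}|u\xi_i|^2\lesssim\kappa^2a^2\,\big(D+\Phi(I)\big).$$

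*Proof.* Fix $I$. Let $P$ project orthogonally onto the vectors that vanish on the blocks in $I$ and are orthogonal to $\mathcal A$. Its corank is at most $K|I|+O(1)$. Every admissible $u$ lies in the compact convex set
$$E=\{u:\ \|u\|_F^2\le C_1q,\ \ |P(\mathbf y-Ju)|^2\le C_1n\lambda q\}.$$
Condition on the samples outside $I$. This determines $E$ and $M_P=n\lambda(J^\top PJ+n\lambda I)^{-1}$. The matrix $\Xi_I$ with rows $\xi_i$, $i\in I$, remains Gaussian.

If $E$ is non-empty, let $u_0$ be its element of least norm. For $u\in E$, the vector $v=u-u_0\in\mathbb R^{p'}$ satisfies
$$v^\top M_P^{-1}v=|v|^2+\frac{|PJv|^2}{n\lambda}\le8C_1q.$$
Thus $u=u_0+M_P^{1/2}v'$ with $|v'|^2\le8C_1q$. Moreover, $0\preceq M_P\preceq I$ and $\operatorname{tr}M_P\le\operatorname{tr}M+K|I|+O(1)$.

Let $E_l$ be the linear map that extracts row $l$ of $u$. For each $l\le m$, apply (G1) to $\Xi_I$ with $T=E_lM_P^{1/2}$ and with $T=E_lu_0$, taking $r=\Phi(I)+\tau n$. Uniformly over $u\in E$, we obtain
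$$\sum_{i\in I}|u\xi_i|^2\lesssim q\big(\operatorname{tr}M+\Phi(I)+\tau n\big).$$
By (7), this holds for all $I$ except with probability $4me^{-\tau n}$.

For large $n$, (2) gives
$$q\operatorname{tr}M\le qKn(\gamma-1+t)+qD\le\sigma^2Kn+qD.$$
Lemma 6 gives $\tau n\lesssim D$. Since $q\le\sigma^2/\tau=\kappa^2a^2$, the claim follows. ∎

**Lemma 8 (discarding a cheap set leaves the noise).** *With overwhelming probability, for all $I,u,\alpha$,*
$$\lambda\|u\Pi\|_F^2+r_I(u,\alpha)^2\ge\frac{\sigma^2}{Kn}\Big(D-K\Phi(I)-O(1)-2\sqrt{D(\Phi(I)+\eta D)}\Big).$$

*Proof.* Condition on all inputs and fix $I$. Let $P$ now project onto the vectors that vanish on the blocks in $I$ and are orthogonal both to $\mathcal A$ and to $\{Ju:u\Pi=0\}$. Its corank $k$ is at most $K|I|+O(1)$, and $PJu=PJ(u\Pi)$.

The left side is therefore at least
$$\min_v\Big\{\lambda|v|^2+\frac1n|P(\mathbf y-Jv)|^2\Big\}=\frac1n\mathbf y^\top T\mathbf y,\qquad T=n\lambda P(PJJ^\top P+n\lambda I)^{-1}P.$$
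We have $0\preceq T\preceq I$. With $M_P$ defined as before for this $P$,
$$\operatorname{tr}T=Kn-p'+\operatorname{tr}M_P-k\in[D-k,D].$$
Apply (G2) to $\sqrt K\,\mathbf y/\sigma$ with $r=\Phi(I)+\eta D$. By (7), the total failure probability is at most $2e^{-\eta D}$. This is exponentially small on the event of Lemma 6. ∎

#### A.2.3 Completion of the proof

Work on the event that Lemmas 6–8 hold for every template, and suppose that $f$ satisfies (3). Take $U,u,w,\alpha,G$ from Lemma 5 and replace $G$ by its net point. Put
$$\delta_i=|U\xi_i|/a,\qquad I_1=\{i:\ w_i\le\eta^2\delta_i^2\}.$$
Order the values as $\delta_{(1)}\ge\dots\ge\delta_{(n)}$, and let $T_j$ index the $j$ largest. Let $k\ge0$ be the least integer with
$$\sum_{j>k}\delta_{(j)}^4\le\eta^{-4}n.$$

Lemma 5(b) applies to every $i\notin I_1$. Also $\Lambda a^2\le\eta^3\sigma\sqrt\tau$ by (2). Thus every $I\supset I_1\cup T_k$ satisfies
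$$r_I(u,\alpha)\le\sqrt{\mathcal L_S(f)}+\Lambda a^2(1+\eta^{-2})+\eta\sigma\sqrt t\le\sqrt{\mathcal L_S(f)}+3\eta\sigma\sqrt t.\tag{8}$$
In particular $r_I^2\le4\sigma^2t=4\lambda q$, so Lemma 7 applies to these sets.

For $j\ge k$, put $X_j=\sum_{i\in I_1\cup T_j}\delta_i^2$. The definition of $I_1$ gives $\sum_{I_1}w_i\le\eta^2X_j$. By (6) and Lemma 6, $\sum_ie^{-w_i}\lesssim\eta^2D$. Lemmas 5(c) and 7 now give
$$X_j\lesssim\eta^{-1}\Big(D+\eta^2X_j+j\log\frac{e^2n}{j}\Big).$$
For small $\eta$ the middle term can be absorbed, so
$$X_j\lesssim\eta^{-1}\Big(D+j\log\frac{e^2n}{j}\Big)\qquad(j\ge k).\tag{9}$$

If $k\ge1$, its minimality and $\delta_{(j)}^2\le X_j/j$ imply
$$\eta^{-4}n<\sum_{j=k}^n\frac{X_j^2}{j^2}\lesssim\eta^{-2}\Big(\frac{D^2}{k}+n\Big).$$
Hence $k\lesssim\eta^2D^2/n$, which also holds when $k=0$. It follows that
$$k\log(e^2n/k)\le2\sqrt{kn}\lesssim\eta D.$$
By (9), $X_k\lesssim D/\eta$, and so $\sum_{I_1}w_i\lesssim\eta D$. For $I=I_1\cup T_k$ we have therefore proved
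$$\Phi(I)\lesssim\eta D.$$

For this set, Lemmas 6 and 8 give
$$\lambda\|u\Pi\|_F^2+r_I(u,\alpha)^2\ge(1-C\sqrt\eta)\,\sigma^2t.$$
On the other hand, Lemma 5(c), (8) and (3) bound the same quantity above by
$$\lambda R(f)+\mathcal L_S(f)+C\eta\sigma^2t<(1-\varepsilon+C\eta)\,\sigma^2t.$$
Since $\sqrt\eta=\varepsilon C_0^{-1/4}$, these bounds contradict each other when $C_0$ is large. ∎

### A.3 Proof of Corollary 3

Put $\delta=(1-\gamma)_+$. We may assume $C_0\ge1$.

For (a), take $\varepsilon=1/8$ and $t=\frac32(\delta+\tau)$. Choose $\nu_0$ so that $\tau\le1/12$. Then $t\le7/8$ is admissible in Theorem 2, and $\mathcal L_S(f)/t\le\frac23\sigma^2$. Also $\gamma-1+t\le\frac52(|\gamma-1|+\tau)$. Substituting in (1) proves the claim.

For (b), any fixed $t\in(\delta,1)$ is admissible once $\nu$ is small. As $\nu$ and then the $\varepsilon$ of Theorem 2 tend to zero, the lower bound on $R(f)/\sigma^2$ tends to
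$$\frac{(1-t)(t-\delta)}{t(\gamma-1+t)}.$$
As $t\downarrow\delta$, this tends to $1/(\gamma-1)$ for $\gamma>1$, and to $\gamma/(1-\gamma)$ for $\gamma<1$. ∎

### A.4 Proof of Theorem 4

Notation in this subsection is local, and all constants are absolute. Write $x=(z,\xi)$ with $z=f^*(x)$, and put
$$h=(\sigma^2/b)^{1/3},\qquad t=bh=(b\sigma)^{2/3}\le\tfrac12,\qquad\text{so that }\ \sigma^2=th^2.$$
We construct $f(x)=g(z+u\cdot\xi)$ with $g$ continuous and piecewise affine with at most $4b$ kinks. Replacing $g(s)$ by $g(\max\{s,-T\})$ gives a ReLU network in $\mathcal F(N,0)$ with hidden widths $1$ and $N$. For large $T$, this preserves interpolation and changes the risk arbitrarily little.

If $\gamma-1\ge t$, take $g$ to be the identity and $u$ the interpolating vector of least norm. Then $R(f)=|u|^2$ has the law of $\sigma^2\chi_n^2/\chi_{d-n}^2$. It converges in probability to $\sigma^2/(\gamma-1)$, which suffices.

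In the remaining case we must achieve $R(f)\lesssim h^2$. We use only $n$ coordinates of $\xi$, so the matrix $\Xi$ with rows $\xi_i$ is square. It is Gaussian and independent of all $z_i,y_i$.

**The link.** Let $\psi$ be the odd function with $\psi(s)=-s$ on $[0,h]$ and $\psi(s)=3s-4h$ on $[h,2h]$. Choose $b$ disjoint intervals of length $4h$ in $[-1,1]$. On an interval with centre $c$, put $g(s)=c+\psi(s-c)$. Elsewhere put $g(s)=s$. Then $g$ is continuous and onto, and $|g(s)-s|\le2h$. Hence
$$R(f)\le2|u|^2+8h^2.\tag{10}$$

A label $y=c-h+v$ with $0<v<2h$ has the two preimages $c+h-v$ and $c+h+v/3$. Put $h_j=2^{-j}h$ and $k_j=2^{-j}tn$, and let $j_*$ be the last index with $k_j\ge n^{1/4}$. For $0\le j\le j_*$, let $S_j$ contain the samples whose label has this form with $h_j<v<2h_j$.

The label density on $[-1,1]$ lies between $0.24$ and $0.4$. Chernoff's bound gives $k_j/5\le|S_j|\le k_j$ for all $j\le j_*$, with probability tending to one.

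For $i\in S_j$, write the two preimages as $\mu_i\pm\ell_i$, where $\frac23h_j\le\ell_i\le\frac43h_j$. For every other sample, let $\mu_i$ be any preimage. Put $\beta_i=\mu_i-z_i$. We have $|\mu_i-y_i|\le2h$, and $\mu_i=y_i$ for labels outside the $b$ intervals. So, with probability tending to one,
$$|\beta|^2\lesssim\sigma^2n+h^2tn\lesssim h^2k_0.$$

Let $B_j=\prod_{i\in S_j}[-\ell_i,\ell_i]$, viewed as a set of vectors in $\mathbb R^n$ supported on $S_j$. For any vertices $e_j$ of $B_j$, the choice
$$u=\Xi^{-1}\Big(\beta+\sum_{j\le j_*}e_j\Big)$$
interpolates. It remains to choose the vertices so that $|u|\lesssim h$. Condition on the $z_i,y_i$.

**Random matrix estimates.** Let $s_1\le\dots\le s_n$ be the singular values of $\Xi$. Let $P_r$ project onto the left singular vectors of $s_1,\dots,s_r$. Put $r_j=\lfloor\theta k_j\rfloor$ for a small absolute constant $\theta$.

With probability tending to one, the following hold for all $j\le j_*$ and $r_{j_*}\le r\le n$. The implied constants do not depend on $\theta$.

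1. $s_r\gtrsim r/\sqrt n$, and $s_1\ge1/(\sqrt n\log n)$.
2. $|P_r\beta|^2\lesssim\frac rn|\beta|^2$, and $|P_rv|^2\lesssim\frac{r+k_j}{n}|v|^2$ for all $v$ supported on $S_j$.
3. $\sum_{i\in S_j}|v_i|\gtrsim k_j|v|/\sqrt n$ for all $v$ in the range of $P_{r_j}$.

For the first estimate, delete $r-1$ columns of $\Xi$ and use interlacing and (G3). The bound on $s_1$ is (G3) for $\Xi$ itself.

The second estimate is trivial for $r>n/16$. For smaller $r$, the range of $P_r$ has the law of the column space of an $n\times r$ Gaussian matrix $Y$. By (G1), its singular values lie in $[\sqrt n/2,2\sqrt n]$ except with exponentially small probability. Hence $|P_rv|\le2|Y^\top v|/\sqrt n$. Applying (G1) to $Y^\top\beta$ and to the rows of $Y$ in $S_j$ proves each bound, with further failure probability at most $e^{-r}$.

For the third estimate, take $r=r_j$. Symmetrization and contraction give
$$\mathbb E\sup_{|a|=1}\Big|\sum_{i\in S_j}|(Ya)_i|-\sqrt{2/\pi}\,|S_j|\Big|\le4\sqrt{r_j|S_j|}.$$
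The supremum is $\sqrt{|S_j|}$-Lipschitz in $Y$. For small $\theta$, the sum is therefore at least $|S_j|/2$ for all unit $a$, except with probability exponentially small in $k_j$. Since $|Ya|\le2\sqrt n$, the estimate follows.

As $k_{j_*}\ge n^{1/4}$, all the failure probabilities sum to $o(1)$.

**Choice of the vertices.** We round at a vertex of a polytope, as in Beck and Fiala (1981), once at each scale. By estimate 3 and comparison of support functions, $P_{r_j}B_j$ contains the centred ball of radius $c_2h_jk_j/\sqrt n$ in the range of $P_{r_j}$. Here $c_2>0$ does not depend on $\theta$.

Put $\beta^{(j)}=\beta+\sum_{l<j}e_l$. We maintain
$$|P_{r_j}\beta^{(j)}|\le C_2\sqrt\theta\,h_jk_j/\sqrt n,\tag{11}$$
with $C_2$ independent of $\theta$. Estimate 2 gives this for $j=0$. Fix $\theta$ so small that $C_2\sqrt\theta\le c_2$.

Given (11), the polytope $\{e\in B_j:P_{r_j}(\beta^{(j)}+e)=0\}$ is non-empty. At any of its vertices, at most $r_j$ coordinates lie strictly inside their intervals. Round these to the nearest endpoints, and call the result $e_j$.

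The rounding error is supported on $S_j$ and has squared norm at most $2r_jh_j^2$. Estimate 2 gives
$$|P_{r_j}\beta^{(j+1)}|\le C\sqrt\theta\,h_jk_j/\sqrt n,\tag{12}$$
where $C$ depends on neither $\theta$ nor $C_2$. The projections are nested and $h_jk_j=4h_{j+1}k_{j+1}$. Thus (11) holds at $j+1$, provided that $C_2$ was chosen at least $4C$.

**The norm of the solution.** From now on, constants may depend on the fixed $\theta$. Let $\beta'=\beta^{(j_*+1)}$. By (12) and estimate 2, for $j\le j_*$,
$$|P_{r_j}\beta'|\lesssim\frac{h_jk_j}{\sqrt n}+\sum_{l>j}\sqrt{\frac{k_j}{n}}\;h_l\sqrt{k_l}\lesssim\frac{h_jk_j}{\sqrt n}.$$
For $r\ge r_0$, estimate 2 gives $|P_r\beta'|^2\lesssim h^2k_0r/n$.

Expand $|u|^2=|\Xi^{-1}\beta'|^2$ in singular directions and use estimate 1.

- For $j<j_*$, the indices in $(r_{j+1},r_j]$ contribute $\lesssim h_j^2$.
- For $l\ge0$, the indices in $(2^lr_0,2^{l+1}r_0]$ contribute $\lesssim2^{-l}h^2$.
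- The indices up to $r_{j_*}$ contribute $\lesssim h_{j_*}^2k_{j_*}^2\log^2n$. This is $o(1)$, because $h_{j_*}k_{j_*}=hk_{j_*}^2/(tn)\le4h/(t\sqrt n)$.

Summing gives $|u|^2\lesssim h^2$. By (10), $R(f)\lesssim h^2=\sigma^2/t$. Since $\gamma-1<t$ and $t\asymp(N\sigma)^{2/3}$, this proves the theorem. ∎
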